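\documentclass[11pt,3p]{elsarticle}

\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb}
\usepackage[title]{appendix}

\newdefinition{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}

\newcommand{\up}[1]{^{\mathrm{#1}}}
\newcommand{\Chat}{\widehat{\mathbf{C}}}

\begin{document}

\title{When are two final levels enough? A short proof of the forecast-horizon condition for energy storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A planning horizon for an energy storage system is a \emph{forecast horizon} if the decisions to be committed can be chosen optimally whatever the later prices are. Prat, Lusby, Morales, Pineda and Pinson state that this happens exactly when two optimal schedules, ending at the lowest and at the highest reachable level, can be made to meet at the end of the decision horizon. We derive both directions of this characterization from one elementary exchange lemma, in about a page. The proof allows for leakage, conversion losses, negative prices, multiple optima and undiscounted profits. It also reveals that the statement, as printed, is false in two situations. Sufficiency can fail for a lossy system facing two nearly equal negative prices, one inside the decision horizon and one after it. Necessity can fail when leakage makes the capacity limit redundant. We prove the characterization in all other cases, and we show by counterexamples that both exceptions are needed.
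\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A storage system earns its revenue by moving energy from cheap periods to expensive ones, so its best decision today may depend on prices far in the future. In a rolling-horizon approach, the operator optimizes over a finite \emph{planning horizon} and commits only to an initial part of it, the \emph{decision horizon}. When later prices can give no reason to regret this commitment, the planning horizon is called a \emph{forecast horizon} \cite{Chand}. Recognizing such a horizon tells the operator that further forecasting is of no use.

A classical way to do so is to solve the problem under two extreme assumptions on the future and to compare the first decisions. This idea appears in Bhaskaran and Sethi \cite{Bhaskaran}, in Cheevaprawatdomrong and Smith \cite{Cheeva} for production scheduling, and in Zhao et al.\ \cite{Zhao} for reservoirs. It relies on the monotone dependence of optimal plans on the data, which is well understood for convex costs \cite{Veinott,Topkis,Granot}. For storage with convex costs, Cruise et al.\ \cite{Cruise} obtain forecast horizons by Lagrangian methods. However, a negative price makes the cost of operating a lossy storage system nonconvex.

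Prat et al.\ \cite[Theorem~1]{Prat} state a necessary and sufficient condition for arbitrary prices. One solves the problem for the lowest and for the highest reachable final level, and checks whether the solutions can agree at the end of the decision horizon. Their proof, the only one we know of, orders entire optimal trajectories. It examines eight perturbations and nine combinations of them, runs an iterative repair with twelve subcases, and concludes with two more auxiliary results and an induction on the horizon. Necessity is attributed to the definition.

This paper gives a much shorter proof, which rests on three observations. First, when schedules are described by their levels alone, as in \cite{Cruise,AlTaha}, all the perturbations become one formula. Second, there is no need to order whole trajectories: we pick the optimal solution closest to the desired level at a single time, and perturb it once. Third, the same perturbation shows that suitable future prices force either extreme final level, which gives necessity. The perturbation itself, a transfer of energy between two periods, is the one used in \cite{Prat}, and picking a closest optimum is a standard device in exchange arguments. No result from the literature is used in the proofs.

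The statement in \cite{Prat} cannot be proved without restriction, because each of its directions has counterexamples. We therefore attach one explicit condition on the data to each direction, and show that neither condition can be dropped.

Sect.~\ref{sec:setup} presents the model and the definitions. Sect.~\ref{sec:char} states the characterization and its limits, and Sect.~\ref{sec:ex} illustrates them on a small system. Section~\ref{sec:ccl} concludes. The whole proof of the main theorem is in Appendix~\ref{app:main}. The two other appendices concern only the exceptional cases.

\section{Problem set-up and definitions}\label{sec:setup}

\subsection{Model and assumptions}\label{sec:model}

In the model of \cite{Prat}, a storage system charges at power $p\up{C}_t\in[0,\overline{P}\up{C}]$ or discharges at power $p\up{D}_t\in[0,\overline{P}\up{D}]$ in period $t$, with $p\up{C}_tp\up{D}_t=0$. It earns $\Delta t\,C_t(p\up{D}_t-p\up{C}_t)$, where $C_t\in\mathbb{R}$ is the price. Its level starts at $s_0=S\up{init}$, must remain in $[\underline{S},\overline{S}]$, and evolves as
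\[
 s_t=\rho s_{t-1}+\Delta t\left(\eta\up{C}p\up{C}_t-p\up{D}_t/\eta\up{D}\right).
\]
The leakage factor $\rho$ and the efficiencies $\eta\up{C},\eta\up{D}$ lie in $(0,1]$. We write
\[
 \eta=\eta\up{C}\eta\up{D},\qquad c=\Delta t\,\eta\up{C}\overline{P}\up{C}>0,\qquad d=\Delta t\,\overline{P}\up{D}/\eta\up{D}>0 .
\]

Since charge and discharge exclude each other, the \emph{increment} $u_t(s)=s_t-\rho s_{t-1}$ determines both powers. We can thus define a \emph{schedule} as a finite or infinite sequence $s=(s_0,s_1,\dots)$ such that
\begin{equation}\label{eq:feas}
 s_0=S\up{init},\qquad \underline{S}\le s_t\le\overline{S},\qquad -d\le u_t(s)\le c .
\end{equation}
Its profit over the first $N$ periods is
\begin{equation}\label{eq:profit}
 Z_N(s)=-\sum_{t=1}^N C_t\,g\bigl(u_t(s)\bigr),\qquad g(u)=\max\left\{\eta\up{D}u,\;u/\eta\up{C}\right\}.
\end{equation}
The function $g$ is convex, and its two slopes $\eta\up{D}\le 1/\eta\up{C}$ are positive and have ratio $\eta$. We call $\pi_t=\rho^tC_t$ the \emph{adjusted price}.

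We take $0\le\underline{S}\le S\up{init}\le\overline{S}$. We also assume $\rho\underline{S}+c\ge\underline{S}$, since otherwise no infinite schedule exists. Every finite schedule can then be continued forever by the discharging rule
\begin{equation}\label{eq:down}
 s_t=\max\{\underline{S},\,\rho s_{t-1}-d\}.
\end{equation}

\subsection{Definition of forecast horizons}\label{sec:def}

Fix a decision horizon $\{1,\dots,H\}$, a planning horizon $\mathcal{T}=\{1,\dots,T\}$ with $T\ge H$, and a forecast $\Chat=(C_1,\dots,C_T)$. A \emph{decision} is a schedule over $H$ periods. Problem $\mathbf{S}(\mathcal{T},\Chat)$ is the maximization of $Z_T$. An \emph{extension} is an infinite price sequence that begins with $\Chat$.

Undiscounted profits need not converge, and \cite{Prat} leaves the infinite-horizon criterion implicit. We use overtaking optimality \cite{Carlson}: an infinite schedule $s$ is \emph{optimal} if
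\[
 \limsup_{N\to\infty}\,\bigl(Z_N(y)-Z_N(s)\bigr)\le0\quad\text{for every infinite schedule }y .
\]
This is the usual notion when profits converge. In particular, if the prices vanish after period $N$, it means maximizing $Z_N$. All our proofs apply unchanged with $\liminf$ in place of $\limsup$.

\begin{definition}[Forecast horizon]\label{def:fh}
A decision is \emph{safe} if, for every extension that admits an optimal schedule, some optimal schedule starts with this decision. The planning horizon $\mathcal{T}$ is a \emph{forecast horizon} if a safe decision exists.
\end{definition}

Extending the forecast by zeros shows that a safe decision starts an optimal solution of $\mathbf{S}(\mathcal{T},\Chat)$. Definition~\ref{def:fh} therefore asks that an optimal decision of the finite problem stay optimal under all future prices. This matches the wording of \cite[Definition~1]{Prat} and the treatment of multiple optima in that paper. The set inclusion displayed there asks for more, namely that \emph{every} optimal decision of $\mathbf{S}(\mathcal{T},\Chat)$ be safe. The two readings agree when this decision is unique. Ties are discussed in Sect.~\ref{sec:ties}.

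\section{Characterization of forecast horizons}\label{sec:char}

\subsection{The matching condition}\label{sec:cond}

Let $\mathbf{F}(S)$ be problem $\mathbf{S}(\mathcal{T},\Chat)$ with the added constraint $s_T=S$. Let $\underline{S}_T$ and $\overline{S}_T$ be the smallest and the largest value of $s_T$ over all schedules. We denote by $\underline{\mathcal{X}}$ and $\overline{\mathcal{X}}$ the sets of optimal solutions of $\mathbf{F}(\underline{S}_T)$ and $\mathbf{F}(\overline{S}_T)$. The condition of \cite{Prat} is
\begin{equation}\label{eq:match}
 \underline{s}_H=\overline{s}_H\quad\text{for some }\underline{s}\in\underline{\mathcal{X}}\text{ and some }\overline{s}\in\overline{\mathcal{X}} .
\end{equation}
The exceptional cases are excluded by the following two conditions.
\begin{itemize}
\item[(A)] Either $\eta=1$, or there are no periods $i\le H<j\le T$ such that $\pi_i<0$, $\pi_j<0$ and $\eta\le\pi_i/\pi_j\le1/\eta$.
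\item[(B)] $\rho\overline{S}+c>\overline{S}$.
\end{itemize}
Condition (A) holds, for instance, if the forecast has no negative price up to $H$, or none after $H$. It does not restrict the prices after $T$. Condition (B) says that charging can outpace leakage. It holds whenever $\rho=1$, and for all four test systems of \cite{Prat}. When it fails, the constraint $s_t\le\overline{S}$ is redundant.

\begin{theorem}\label{thm:main}
Under (A) and (B), the planning horizon $\mathcal{T}$ is a forecast horizon if and only if \eqref{eq:match} holds. More precisely:
\begin{enumerate}
\item Under (A), if $\underline{s}$ and $\overline{s}$ are as in \eqref{eq:match}, then the decision $(\overline{s}_0,\dots,\overline{s}_H)$ is safe.
\item Under (B), every safe decision starts both an element of $\underline{\mathcal{X}}$ and an element of $\overline{\mathcal{X}}$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. For point~1, it shows that the decision starts an optimal solution of $\mathbf{F}(S)$ for every reachable level $S$. Any schedule can therefore be made to start with this decision, at no loss and with no change from time $T$ onward. This property involves no infinite-horizon criterion. It obviously implies \eqref{eq:match}, so it is equivalent to \eqref{eq:match} under (A) alone.

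\subsection{Need for the two conditions}\label{sec:need}

Theorem~1 of \cite{Prat} asserts the equivalence without (A) or (B). The next result, proved in Appendix~\ref{app:need}, shows that each direction can then fail. Both counterexamples are valid under either reading of the definition.

\begin{proposition}\label{prop:need}
The following holds.
\begin{enumerate}
\item Let $\rho=1$, $[\underline{S},\overline{S}]=[0,2]$, $c=d=1$, $H=1$ and $T=2$. For any efficiencies with $\eta<1$ and any negative prices with $\eta\le C_1/C_2\le1/\eta$, there is an initial level for which \eqref{eq:match} holds but $\mathcal{T}$ is not a forecast horizon.
\item Take any system that violates (B) and has $\underline{S}_1<\overline{S}_1$. If $H=T=1$ and $C_1<0$, then $\mathcal{T}$ is a forecast horizon but \eqref{eq:match} fails.
\end{enumerate}
\end{proposition}

Thus no ratio can be removed from the interval in (A), and the inequality in (B) cannot be weakened. We do not claim that every forecast violating (A) defeats the test, and we give no exact criterion for such forecasts.

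\subsection{Validity of the result under strong leakage}\label{sec:leak}

If (B) fails, an exact test is recovered by leaving the final level free in one of the two problems. The proof is in Appendix~\ref{app:leak}.

\begin{proposition}\label{prop:leak}
Suppose that (A) holds and (B) fails. Then $\mathcal{T}$ is a forecast horizon if and only if some optimal solution of $\mathbf{S}(\mathcal{T},\Chat)$ and some element of $\overline{\mathcal{X}}$ have the same level at $H$. If $C_1,\dots,C_T>0$, this condition coincides with \eqref{eq:match}.
\end{proposition}

\section{Illustration}\label{sec:ex}

Both examples use $\rho=1$, $[\underline{S},\overline{S}]=[0,2]$, $c=d=1$, $H=1$ and $T=2$.

\subsection{Negative prices}

Let $\eta\up{C}=\eta\up{D}=0.9$, $S\up{init}=0$ and $\Chat=(-9,-10)$. Table~\ref{tab:ex} gives the optimal schedules for three final levels, each of which is unique. The two extreme problems agree on charging in the first period, so \eqref{eq:match} holds. However, if the next prices are $20,-20,-20,0,0,\dots$, then it is optimal to hold exactly one unit at time $2$ (see Appendix~\ref{app:need}). This unit is better bought in the second period, and the decision certified by \eqref{eq:match} loses $10/9$.

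\begin{table}[ht]
\centering
\caption{Optimal schedules for the forecast $(-9,-10)$}\label{tab:ex}
\begin{tabular}{ccc}
\hline
Final level & $(s_0,s_1,s_2)$ & Profit\\ \hline
$0$ & $(0,1,0)$ & $1$\\
$1$ & $(0,0,1)$ & $100/9$\\
$2$ & $(0,1,2)$ & $190/9$\\ \hline
\end{tabular}
\end{table}

The table also contradicts the ordering of trajectories in \cite[Lemma~1]{Prat}. For $\rho=1$, the proof of that lemma infers from $C_{t_2}\le C_{t_1}\le\eta C_{t_2}$ that $\eta=1$ or that both prices vanish. This inference fails for negative prices: here $-10\le-9\le-8.1$.

\subsection{Multiple optimal solutions}\label{sec:ties}

Let $\eta=1$, $S\up{init}=1$ and $\Chat=(1,1)$, so that (A) and (B) hold and $Z_2(s)=1-s_2$. The optimal values of $s_1$ form the interval $[0,1]$ for $\mathbf{S}(\mathcal{T},\Chat)$ and for $\mathbf{F}(0)$, and the interval $[1,2]$ for $\mathbf{F}(2)$. Condition \eqref{eq:match} holds, and by Theorem~\ref{thm:main} only $s_1=1$ is safe. Hence \eqref{eq:match} cannot characterize the set-inclusion reading of Sect.~\ref{sec:def} when there are ties. Theorem~\ref{thm:main} still settles that reading, because it identifies the safe decisions as exactly those shared by $\underline{\mathcal{X}}$ and $\overline{\mathcal{X}}$.

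\section{Conclusion}\label{sec:ccl}

One transfer of energy between two periods proves both directions of the forecast-horizon condition of Prat et al., and also locates the cases in which the condition can fail. In practice, a match between the two extreme schedules is a valid certificate once (A) has been checked on the forecast, and the decision to commit is the one taken from these schedules. Finding an equally simple exact test for forecasts that violate (A) is left open.

\begin{appendices}
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The only tool is to move two schedules toward each other on a stretch of time where one lies above the other.

\begin{lemma}\label{lem}
Let $v$ and $w$ be schedules over $N$ periods, with $v_N\le w_N$ and $v_m>w_m$ for some $m$. Let $\{i,\dots,j-1\}$ be the maximal interval containing $m$ on which $v_t>w_t$, so that $1\le i\le m<j\le N$. Put $e_t=\rho^t$ on this interval and $e_t=0$ elsewhere. Then there are slopes $\alpha\le\beta$ and $\gamma\le\delta$ of $g$ such that, for all small $\epsilon>0$, both $v-\epsilon e$ and $w+\epsilon e$ are schedules, and
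\begin{align}
 Z_N(v-\epsilon e)-Z_N(v)&=\epsilon\,(\beta\pi_i-\gamma\pi_j),\label{eq:v}\\
 Z_N(w+\epsilon e)-Z_N(w)&=\epsilon\,(\delta\pi_j-\alpha\pi_i).\label{eq:w}
\end{align}
\end{lemma}

\begin{proof}
The difference $v_t-w_t$ is positive at $i$ and $j-1$, and nonpositive at $i-1$ and $j$. Hence
\begin{equation}\label{eq:order}
 u_i(w)<u_i(v)\qquad\text{and}\qquad u_j(v)<u_j(w).
\end{equation}
The only nonzero increments of $e$ are $u_i(e)=\rho^i$ and $u_j(e)=-\rho^j$. So each level or increment that changes in one schedule moves toward its value in the other, and \eqref{eq:feas} is preserved for small $\epsilon$. Let $\alpha$ and $\gamma$ be the right derivatives of $g$ at $u_i(w)$ and $u_j(v)$. Let $\beta$ and $\delta$ be its left derivatives at $u_i(v)$ and $u_j(w)$. As $g$ is piecewise linear, \eqref{eq:profit} gives \eqref{eq:v} and \eqref{eq:w}. As $g$ is convex, \eqref{eq:order} gives $\alpha\le\beta$ and $\gamma\le\delta$. \qed
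\end{proof}

\noindent\textbf{Point 1 (sufficiency).}
Put $\sigma=\underline{s}_H=\overline{s}_H$ and $x=(\overline{s}_0,\dots,\overline{s}_H)$. Fix a reachable final level $S$. The optimal solutions of $\mathbf{F}(S)$ form a nonempty compact set, so we can choose one, $s$, that minimizes $|s_H-\sigma|$.

Suppose that $s_H\ne\sigma$. Since $\underline{s}_T\le s_T\le\overline{s}_T$, Lemma~\ref{lem} applies with $m=H$ and $N=T$, to $(v,w)=(s,\overline{s})$ if $s_H>\sigma$ and to $(v,w)=(\underline{s},s)$ if $s_H<\sigma$. Both $v$ and $w$ are optimal for their own final levels, and $e_T=0$, so neither move increases the profit. The move of $s$ brings $s_H$ closer to $\sigma$, so it must strictly decrease the profit. Thus
\begin{equation}\label{eq:two}
 \beta\pi_i\le\gamma\pi_j\qquad\text{and}\qquad\delta\pi_j\le\alpha\pi_i ,
\end{equation}
with at least one strict inequality. Adding them gives
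\[
 (\beta-\alpha)\pi_i+(\delta-\gamma)\pi_j<0 .
\]
Hence $g$ has two distinct slopes, that is, $\eta<1$, and one of $\pi_i,\pi_j$ is negative. By \eqref{eq:two}, both are negative and $\eta\le\gamma/\beta\le\pi_i/\pi_j\le\delta/\alpha\le1/\eta$. This contradicts (A), so $s_H=\sigma$.

Because $\overline{s}$ is optimal, $x$ is a most profitable way to reach $\sigma$ at time $H$. Replacing the first $H$ periods of $s$ by $x$ therefore gives an optimal solution of $\mathbf{F}(S)$ that starts with $x$.

Now take any extension and any infinite schedule $y$. Replace the first $T$ periods of $y$ by the solution just obtained for $S=y_T$. The new schedule starts with $x$, and its profit is at least $Z_N(y)$ for every $N\ge T$. It is thus optimal whenever $y$ is, and $x$ is safe. \qed

\medskip
\noindent\textbf{Point 2 (necessity).}
Let $x$ be safe, and fix $M>\max_{t\le T}|\pi_t|/\eta$. Then
\begin{equation}\label{eq:M}
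 \lambda M>\mu\,|\pi_t|\qquad\text{for all slopes $\lambda,\mu$ of $g$ and all }t\le T .
\end{equation}

Let $v$ be a schedule with $v_T=\overline{S}_T$, continued by \eqref{eq:down}. Since $\rho v_{t-1}-d\le v_{t-1}-d$, we have $v_N=\underline{S}$ for some $N>T$. Consider the extension with $\pi_t=M$ for $T<t\le N$ and $\pi_t=0$ for $t>N$. As $x$ is safe, some maximizer $w$ of $Z_N$ starts with $x$. If $w_T<\overline{S}_T$, then Lemma~\ref{lem} applies with $m=T$. Here $i\le T$ and $\pi_j=M$, so \eqref{eq:w} is positive by \eqref{eq:M}, which contradicts the optimality of $w$. Hence $w_T=\overline{S}_T$. The first $T$ periods of $w$ are optimal for this final level, so they form an element of $\overline{\mathcal{X}}$ that starts with $x$.

Symmetrically, let $w$ be a schedule with $w_T=\underline{S}_T$, continued by $w_t=\min\{\overline{S},\rho w_{t-1}+c\}$. By (B), $\rho w_{t-1}+c$ exceeds $w_{t-1}$ by at least $c-(1-\rho)\overline{S}>0$, so $w_N=\overline{S}$ for some $N>T$. Take $\pi_t=-M$ for $T<t\le N$ and $\pi_t=0$ for $t>N$, and let $v$ be a maximizer of $Z_N$ that starts with $x$. If $v_T>\underline{S}_T$, then Lemma~\ref{lem} applies with $m=T$, and \eqref{eq:v} is positive by \eqref{eq:M}, a contradiction. So the first $T$ periods of $v$ form an element of $\underline{\mathcal{X}}$ that starts with $x$. \qed

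\section{Proof of Proposition~\ref{prop:need}}\label{app:need}

\noindent\textbf{Point 1.}
We first show that a safe decision must start an optimal solution of $\mathbf{F}(1)$. Extend the forecast by $M,-M,-M,0,0,\dots$, where $M>|C_2|/\eta$. Given a schedule $s$ over five periods, consider the schedule $(s_0,s_1,1,0,1,2)$. Compared with $s$, it loses at most $|C_2|\,|s_2-1|/\eta\up{C}$ in period $2$. In periods $3$ to $5$, it gains at least
\[
 M\eta\up{D}\bigl[(1+u_3(s))+(2-u_4(s)-u_5(s))\bigr]\ \ge\ M\eta\up{D}\,|s_2-1| .
\]
Indeed, the first term in the bracket is $1+s_3-s_2\ge\max\{0,1-s_2\}$, and the second is $2-s_5+s_3\ge s_3\ge\max\{0,s_2-1\}$. The gain exceeds the loss unless $s_2=1$. So every optimal schedule has $s_2=1$, and its first two periods solve $\mathbf{F}(1)$.

Here $\underline{S}_2=0$, $\overline{S}_2=2$ and (B) holds. By point~2 of Theorem~\ref{thm:main}, a safe decision must also start optimal solutions of $\mathbf{F}(0)$ and $\mathbf{F}(2)$.

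Put $r=C_1/C_2$ and $h(u)=\max\{u,\eta u\}$. The profit $Z_2$ is a positive multiple of $r\,h(s_1-s_0)+h(s_2-s_1)$. Table~\ref{tab:proof} chooses $s_0$ according to $r$, and lists this expression with the feasible range of $s_1$. In each row, $s_1=1$ is the only value feasible for both $\mathbf{F}(0)$ and $\mathbf{F}(2)$. It is optimal for both, so \eqref{eq:match} holds. It is not optimal for $\mathbf{F}(1)$, so no decision is safe. \qed

\begin{table}[ht]
\centering
\small
\caption{Scaled profit as a function of $s_1$}\label{tab:proof}
\begin{tabular}{lclll}
\hline
Ratio & $s_0$ & $\mathbf{F}(0)$ & $\mathbf{F}(2)$ & $\mathbf{F}(1)$\\ \hline
$\eta\le r<1$ & $0$ & $(r-\eta)s_1$ on $[0,1]$ & only $s_1=1$ & $1-(1-r)s_1$ on $[0,1]$\\
$r=1$ & $1$ & $-\eta$ on $[0,1]$ & $1$ on $[1,2]$ & $(1-\eta)|s_1-1|$ on $[0,2]$\\
$1<r\le1/\eta$ & $2$ & only $s_1=1$ & $(1-\eta r)(2-s_1)$ on $[1,2]$ & $-\eta-\eta(r-1)(2-s_1)$ on $[1,2]$\\ \hline
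\end{tabular}
\end{table}

\medskip
\noindent\textbf{Point 2.}
Since $\rho\overline{S}+c\le\overline{S}$, increments of at most $c$ never take the level above $\overline{S}$. In any infinite schedule, we can therefore raise the first increment to $c$ and keep all the others. As $C_1<0$, this decreases no $Z_N$, so the decision $s_1=\overline{S}_1$ is safe. It is also the only optimal solution of $\mathbf{S}(\mathcal{T},\Chat)$. Condition \eqref{eq:match} fails because $\underline{s}_1=\underline{S}_1<\overline{S}_1=\overline{s}_1$. \qed

\section{Proof of Proposition~\ref{prop:leak}}\label{app:leak}

A safe decision starts an optimal solution of $\mathbf{S}(\mathcal{T},\Chat)$, as noted in Sect.~\ref{sec:def}. It also starts an element of $\overline{\mathcal{X}}$, since that half of the necessity proof in Appendix~\ref{app:main} does not use (B).

Conversely, let $s^\circ$ be optimal for $\mathbf{S}(\mathcal{T},\Chat)$, and let $\overline{s}\in\overline{\mathcal{X}}$ satisfy $\overline{s}_H=s^\circ_H$. The schedule $s^\circ$ is optimal for its own final level. The sufficiency proof in Appendix~\ref{app:main}, with $s^\circ$ in place of $\underline{s}$, thus applies to every infinite schedule $y$ with $y_T\ge s^\circ_T$. If $y_T<s^\circ_T$, we first replace $y$ by the sequence that follows $s^\circ$ up to $T$ and then has the same increments as $y$. From time $T$ onward, this sequence stays above $y$, and it never exceeds $\overline{S}$ because (B) fails. It is therefore a schedule, and its profit is at least $Z_N(y)$ for all $N\ge T$. The previous case applies to it, so $(\overline{s}_0,\dots,\overline{s}_H)$ is safe.

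Finally, let $C_1,\dots,C_T>0$, and suppose that an optimal solution $s^\circ$ of $\mathbf{S}(\mathcal{T},\Chat)$ ends above $\underline{S}_T$. Take $\underline{s}\in\underline{\mathcal{X}}$, and let $\{i,\dots,T\}$ be the maximal final interval on which $s^\circ_t>\underline{s}_t$. Then $u_i(s^\circ)>u_i(\underline{s})\ge-d$. Lowering $s^\circ_t$ by $\epsilon\rho^t$ on this interval is feasible for small $\epsilon>0$. It lowers the increment of period $i$ and changes no other, so it increases $Z_T$, a contradiction. The optimal solutions of $\mathbf{S}(\mathcal{T},\Chat)$ are therefore exactly the elements of $\underline{\mathcal{X}}$. \qed

\end{appendices}

\end{document}
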